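# The Communication Cost of an Accurate Fused Measurement Covariance in Distributed Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified distributed Kalman filters of Yang, Qian, Duan and Sun rely on the covariance of the consensus-fused measurement. This paper asks how many bits are needed to learn it when weights and sensor parameters are known only locally. For state dimension $n$ and $\gamma\ge3$ fusion steps, we construct networks on which every protocol with relative error $\epsilon\le1/5$ and failure probability $\delta\le1/8$ sends $\Omega(\gamma n\epsilon^{-2}\log(1/\delta))$ bits over some link. Their size $N$ is polynomial in $n,\gamma,1/\epsilon,1/\delta$. For $\delta\le2^{-n}$, a quantized form of those authors' stochastic method meets this bound on every network, up to a factor $\log\gamma$ and an additive $O(\gamma^3n^2\log(nN/\epsilon))$. Both bounds concern covariances above a small floor. We also obtain a dichotomy for subgraph-closed classes of topologies, with the potential links known in advance. Either the lower bound holds within the class for all large $\gamma$, or, for each fixed $n$ and $\gamma$, messages of $N^{o(1)}$ scalars yield the exact covariance. On planar networks, $O(\gamma^4n^2)$ scalars suffice.

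**Index Terms.** Distributed estimation, consensus filters, communication complexity, quantization, sparse graphs.

## I. Introduction

In a consensus-based distributed Kalman filter, sensors average their information with their neighbours instead of reporting to a fusion center. Consensus on measurements (CM) [1] and consensus on information [2] are the standard examples. Only a finite number $\gamma$ of fusion steps fits between two samples, and the resulting loss of accuracy in CM is analyzed in [3].

Yang et al. [4] trace part of this loss to the use of an incorrect covariance for the fused measurement. They express the correct one as a quadratic weighted sum (QWS) and compute it in two ways. Their direct method converges exponentially, but its messages grow with the network size $N$. Their stochastic method sends only $n$ extra scalars per step, but its mean square error after $k$ samples is of order $1/k$. It is natural to hope for a method with both advantages.

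Related questions have been studied elsewhere. Ayaso et al. [5] give cut-set bounds for distributed computation. The stochastic method is a linear sketch in the sense of [6]. For sketches of Euclidean distances, Jayram and Woodruff [7] and Indyk and Wagner [8] prove lower bounds with an $\epsilon^{-2}$ dependence, and Alon and Klartag [9] obtain optimal additive-error sketches by random rounding. Andoni et al. [10] treat quadratic forms. The closest network result is due to Jayaram and Woodruff [11]. They estimate the norm of a sum of nonnegative vectors at the root of a tree, using a number of bits per sketch entry that is logarithmic in the depth and in $1/\epsilon$, and doubly logarithmic in the dimension.

These lower bounds do not settle the cost of the QWS. They concern parties who hold overlapping vectors, or a single stored summary. In a QWS each term belongs to one sensor. Overlap can only be created by links, and a protocol may use those same links to communicate.

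This paper makes the following contributions, all in the model of Section II.

1) For $\gamma\ge3$, $\epsilon\le1/5$ and $\delta\le1/8$, we prove a worst-case lower bound of $\Omega(\gamma n\epsilon^{-2}\log(1/\delta))$ bits on networks of polynomial size. It covers nonlinear, interactive and randomized protocols, and holds for Metropolis weights. The same networks show that the rate $1/k$ cannot be improved uniformly in $N$, and they limit the accuracy of filters driven by the fused measurement.

2) We show that $O(\log 2\gamma)$ bits per transmitted entry, plus a header, suffice in the stochastic method. For $\delta\le2^{-n}$, the optimal cost is thereby determined up to a factor $\log\gamma$ over the range of $N$ given in Corollary 1.

3) We determine the subgraph-closed classes of topologies in which the lower bound persists for large $\gamma$: they are the somewhere dense classes. For all other classes we give an exact method with short messages, which uses a node ordering computed offline.

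Section II sets up the problem. Section III contains the lower bounds and Section IV the matching algorithm. Section V treats sparse topologies, and Section VI lists what remains open.

*Notation:* We write $\underline{k}=\{1,\dots,k\}$, and $e_r$ is the $r$-th coordinate vector. Inequalities between symmetric matrices refer to the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $(i,j)$ entry of $\mathcal L^t$ is $l_{ij}^{(t)}$. The symbols $c$ and $c_0$ denote sufficiently small and sufficiently large positive absolute constants. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## II. Problem Formulation

### A. System Model

Consider $N\ge2$ nodes observing
$$x_{k+1}=Ax_k+w_k,\qquad y_{j,k}=C_jx_k+v_{j,k},$$
where $x_k\in\mathbb R^n$. The initial state and the white noises are independent and Gaussian, with covariances $P_0,Q,R_j>0$. Put $X_j=C_j^TR_j^{-1}C_j$.

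After $\gamma$ fusion steps with weight matrix $\mathcal L$, node $i$ holds $\tilde y_{i,k}=\sum_jl_{ij}^{(\gamma)}C_j^TR_j^{-1}y_{j,k}$. This fused measurement has observation matrix and noise covariance
$$\tilde C_i=\sum_jl_{ij}^{(\gamma)}X_j,\qquad \tilde X_i=\sum_j\big(l_{ij}^{(\gamma)}\big)^2X_j .$$
The second expression is the QWS. The Modified CM of [4] starts from $\mathbb E x_0$ and has the form
$$\hat x_{i,k|k}=(I-K_{i,k}\tilde C_i)A\hat x_{i,k-1|k-1}+K_{i,k}\tilde y_{i,k}.\tag{1}$$
Let $P^*_{i,k}$ be the error covariance of (1) under the Kalman gains computed from the exact $\tilde X_i$.

### B. Review of the Existing Methods

The direct method of [4] spends $N^2+Nn^2$ scalars per fusion step on the QWS. The stochastic method fuses one simulated noise vector per sampling period and forms a sample covariance $\tilde\Upsilon_{i,k}$. By [4, Lemma 3],
$$\mathbb E\|\tilde\Upsilon_{i,k}-\tilde X_i\|_F^2=\frac{\|\tilde X_i\|_F^2+(\operatorname{Tr}\tilde X_i)^2}{k}\le\frac{n+1}{k}\|\tilde X_i\|_F^2.\tag{2}$$

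### C. Communication Model

A *layout* is an undirected graph of potential links, known to all nodes. An *instance* consists of matrices $0\le X_j\le I$ and a symmetric doubly stochastic matrix $\mathcal L$ with positive diagonal, whose off-diagonal entries are supported on the layout. Links of positive weight are *active*, and they must form a connected graph. Node $j$ is given $X_j$ and the $j$-th row of $\mathcal L$.

A *protocol* exchanges bits over the active links for any finite number of rounds. Message lengths are scheduled in advance, so silence carries no information. Local computation is unrestricted, and private or shared randomness is allowed. The *load* $B$ is the largest total number of bits scheduled on one link.

**Definition 1.** Let $\sigma=N^{-3\gamma^2}$. A protocol is *$(\epsilon,\delta)$-accurate* if, in every instance, each node $i$ with $\tilde X_i\ge\sigma I$ outputs $\hat X_i$ such that
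$$\mathbb P\big((1-\epsilon)\tilde X_i\le\hat X_i\le(1+\epsilon)\tilde X_i\big)\ge1-\delta .$$

Some floor $\sigma$ is needed, because a bounded number of bits cannot describe arbitrarily small matrices to relative accuracy. The problem is to find the least load of an accurate protocol.

## III. Lower Bounds for the Quadratic Weighted Sum

### A. A Family of Networks

Each observing node below hears $d$ sensors through a weak route and one sensor through a strong route. Its fused covariance reveals whether the two routes share a sensor. Testing a flat vector against a coordinate vector in this way is borrowed from sketching lower bounds such as [8], and geometrically scaled levels appear in [7]. Here many tests share a few links, and the levels use those links at different fusion steps.

Choose integers $\ell,\rho\ge1$, $q\ge2$ and $1\le D\le\gamma-3\ell+1$. Put
$$d=\rho^4,\qquad\theta=\rho^{-2},\qquad m=dq,\qquad\Delta=Dnm+3.$$
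Let $0\le t<D$, $r\in\underline n$, $a\in\underline m$ and $j=(b,y)\in\underline d\times\underline q$. The layout is built in three steps.

1) Take nodes $s_{trj},h_j,h'_j,p_a,p'_a,u_{aj}$, with the edges of all the paths
$$s_{trj}-h_j-h'_j-u_{aj},\qquad s_{trj}-p_a-p'_a,\qquad p'_a-u_{aj}.$$
Replace every edge by a path of $\ell$ links.

2) Attach to $s_{trj}$ a path of $t$ links. Its far end is *sensor* $(t,r,j)$, which has $X=\lambda_te_re_r^T$ with $\lambda_t=\Delta^{-3\gamma(D-1-t)}$. All other nodes have $X=0$.

3) Attach to $u_{aj}$ a path of $\gamma-3\ell$ links. Its node at distance $\gamma-3\ell-t$ from $u_{aj}$ is *observer* $(t,a,j)$.

The layout has $\Delta\le N=O(\gamma^2nm^2)$ nodes. An instance is specified by an array $\xi$ of symbols $\xi_{trab}\in\underline q$. For $j=(b,y)$, let $\chi_{traj}=\mathbf 1\{\xi_{trab}=y\}$. The last link of the path from $s_{trj}$ to $p_a$ is active if and only if $\chi_{traj}=1$, and all other links are active. Active links at a node $p_a$ have weight $1/(\rho\Delta)$, and the others have weight $1/\Delta$. The active graph is connected. All degrees are below $\Delta$, so the diagonal of $\mathcal L$ is positive.

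**Remark 1.** For $\ell=1$ these can be made the Metropolis weights $1/(1+\max\{\deg i,\deg j\})$ of [12]. Attach leaves until each $p_a$ has active degree $\rho\Delta-1$, and every other original node except the $s_{trj}$ has active degree $\Delta-1$. The numbers of leaves do not depend on $\xi$. No two nodes $s_{trj}$ are adjacent, so the Metropolis rule gives the stated weights. Prolonging one leaf into a path then gives any size $N\ge c_0\gamma^3n^2m^3$. The next two lemmas also hold for these padded networks.

**Lemma 1.** At observer $i=(t,a,j)$, the matrix $\tilde X_i$ is diagonal, and
$$[\tilde X_i]_{rr}=\mu_t(1+\theta\chi_{traj}+\zeta_{ir}),\qquad0\le\zeta_{ir}\le\theta/4,$$
where $\mu_t=2\Delta^{-2\gamma}\lambda_t\ge\sigma$. If $D=1$, then $\zeta_{ir}=0$ and $\tilde C_i=\Delta^{-\gamma}(1+\rho^2)I$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\xi$ be uniformly distributed. Suppose its symbols can be guessed from the observers' outputs with error probability at most $1/4$, on average over the symbols. Then
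$$B\ge\tfrac1{12}Dnd\log_2q .$$

*Proof.* See Appendix B. ∎

### B. Limits on Approximation

**Theorem 1.** Let $\gamma\ge3$, $0<\epsilon\le1/5$, $0<\delta\le1/8$ and $N\ge c_0\gamma^3n^2\epsilon^{-6}\delta^{-3}$. There is an $N$-node layout on which every $(\epsilon,\delta)$-accurate protocol has load
$$B\ge\frac{(\gamma-2)\,n\log_2(1/\delta)}{19200\,\epsilon^2}.$$
This holds even if accuracy is required only for Metropolis weights and sensors that measure a single coordinate.

*Proof.* Take $\rho=\lfloor(5\epsilon)^{-1/2}\rfloor$ and $q=\lfloor1/(4\delta)\rfloor$. Then
$$\theta\ge5\epsilon,\qquad d\ge\frac1{400\epsilon^2},\qquad m\le\epsilon^{-2}\delta^{-1},\qquad \frac1\delta<4(q+1)\le q^4.$$
Suppose observer $i=(t,a,j)$ succeeds. By Lemma 1,
$$\chi_{traj}=0\ \Rightarrow\ [\hat X_i]_{rr}/\mu_t\le(1+\epsilon)(1+\theta/4)\le1+\theta/2,$$
$$\chi_{traj}=1\ \Rightarrow\ [\hat X_i]_{rr}/\mu_t\ge(1-\epsilon)(1+\theta)\ge1+3\theta/5.$$
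Thus $\xi_{trab}$ is recovered whenever the $q$ observers $(t,a,(b,y))$, $y\in\underline q$, all succeed. This fails with probability at most $q\delta\le1/4$. Lemma 2 gives
$$B\ge\frac{Dn\log_2(1/\delta)}{19200\,\epsilon^2}.\tag{3}$$
Now set $\ell=1$ and $D=\gamma-2$, and apply Remark 1. ∎

**Theorem 2.** Let $\gamma\ge3$, $B\ge\gamma n$ and $N\ge c_0B^3$. There is an $N$-node layout on which every protocol of load at most $B$ has an instance and a node with $\tilde X_i\ge\sigma I$ and
$$\mathbb E\|\hat X_i-\tilde X_i\|_F^2\ge c\,\frac{\gamma n}{B}\,\|\tilde X_i\|_F^2 .$$

*Proof.* Take $\ell=1$, $D=\gamma-2$, $q=2$, and the least $\rho$ with $Dn\rho^4>12B$. Then $\rho\ge2$, so $d\le192B/(Dn)$, and Remark 1 supplies the required size.

Guess $\xi_{trab}=1$ exactly when $[\hat X_i]_{rr}>\mu_t(1+\theta/2)$ at $i=(t,a,(b,1))$. By Lemma 2, the average error probability exceeds $1/4$. A wrong guess forces an error of at least $\mu_t\theta/4$ in that entry, while $\|\tilde X_i\|_F^2\le n(9\mu_t/4)^2$. Hence the relative mean square error, averaged over $\xi$ and these observers, is at least $\theta^2/324=1/(324d)$. ∎

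**Remark 2.** A method using $\tau\ge n$ bits per link and fusion step has load $\tau\gamma k$ after $k$ sampling periods. Its worst-case relative mean square error is therefore $\Omega(n/(\tau k))$ as long as $N\ge c_0(\tau\gamma k)^3$. With messages of bounded length, no rate faster than the $1/k$ in (2) holds uniformly in $N$.

**Remark 3.** The factor $\gamma$ in Theorems 1 and 2 is obtained with widely different noise variances. Taking $D=1$ gives both bounds without that factor, using only unit-variance sensors.

### C. Consequences for the Filter

A node might choose good gains without forming $\tilde X_i$. The next result shows that the dependence on accuracy remains the same.

**Theorem 3.** Let $\gamma\ge3$ and $k\ge1$.

1) For each $B\ge n$, there are a system and a layout with $O(\gamma^3B^3)$ nodes with the following property. Suppose the gains in (1) are produced by a protocol of load at most $B$, independently of the state and noises. Then in some instance some node has
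$$\mathbb E\|x_k-\hat x_{i,k|k}\|^2\ge(1+cn/B)\operatorname{Tr}P^*_{i,k}.$$

2) For $\epsilon,\delta$ as in Theorem 1, there are a system and a layout with $O(\gamma^3n^2\epsilon^{-6}\delta^{-3})$ nodes with the following property. Suppose that, in every instance, each node with $\tilde X_i\ge\sigma I$ reports $\hat P_i$ satisfying $P^*_{i,k}\le\hat P_i\le(1+\epsilon)P^*_{i,k}$ with probability at least $1-\delta$. Then the load is $\Omega(n\epsilon^{-2}\log(1/\delta))$.

*Proof.* Take $\ell=D=1$, $A=I$ and $P_0=Q=\psi I$, where $\psi=2/(1+\rho^2)^2$. By Lemma 1, $\tilde C_i^{-1}\tilde y_{i,k}$ at an observer measures $x_k$ with noise covariance $R=\psi\operatorname{diag}_r(\nu_r)$, where $\nu_r=1+\theta\chi_{0raj}$.

The optimal filter splits into scalar filters. Let $\psi\nu\pi_k(\nu)$, $g_k(\nu)$ and $\psi z_k(\nu)$ be their prior variance, gain and posterior variance. Then
$$\pi_1=\frac2\nu,\qquad g_k=\frac{\pi_k}{1+\pi_k},\qquad\pi_{k+1}=g_k+\frac1\nu,$$
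$$z_0=1,\qquad\frac1{z_k}=\frac1{1+z_{k-1}}+\frac1\nu .$$
Here $\pi_k\le2$ and $1/2\le z_k\le2$. When $\nu$ goes from $1$ to $1+\theta$, the term $1/\nu$ drops by at least $\theta/2$. By induction, so do $\pi_k$ and $1/z_k$. Therefore
$$g_k(1)-g_k(1+\theta)\ge\frac\theta{18},\qquad\frac{z_k(1+\theta)}{z_k(1)}\ge1+\frac\theta4.\tag{4}$$

1) Take $q=2$ and the least $\rho$ with $n\rho^4>12B$, so that $d\le192B/n$. Condition on the gains. Write $G=K_{i,k}\tilde C_i$, let $G^*$ be its optimal value, and let $P^-\ge\psi I$ be the optimal prior covariance. The actual prior covariance is at least $P^-$, so the actual posterior covariance $P$ obeys
$$P\ge(I-G)P^-(I-G)^T+GRG^T=P^*_{i,k}+(G-G^*)(P^-+R)(G-G^*)^T.$$
Since $P^-+R\ge2\psi I$ and $\operatorname{Tr}P^*_{i,k}\le2\psi n$,
$$\operatorname{Tr}P/\operatorname{Tr}P^*_{i,k}\ge1+\|G-G^*\|_F^2/n.$$
The matrix $\tilde C_i$ does not depend on $\xi$, so $G$ is a function of the observer's output. At observer $(0,a,(b,1))$, guess $\xi_{0rab}$ by rounding $G_{rr}$ to the nearer of the two gains in (4). By Lemma 2, the average error probability exceeds $1/4$. Each error implies $|G_{rr}-G^*_{rr}|\ge\theta/36$. The average relative excess is thus at least $1/(5184d)$.

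2) Choose $\rho,q$ as in Theorem 1. Since $\epsilon<\theta/4$, a successful report determines $\chi_{0raj}$ by (4). The derivation of (3) applies with $D=1$. ∎

### D. The High-Accuracy Regime

At very high accuracy, growth with $N$, as in the direct method, is unavoidable. The proof uses a reduction from set disjointness, a standard technique in distributed computing [13].

**Theorem 4.** Let $n=1$, $\gamma=3$ and $N=7m+3$ with $m\ge1$. On some $N$-node layout, every $(N^{-3},N^{-1})$-accurate protocol has load $\Omega(N)$.

*Proof.* Take nodes $s_j,h_j,h'_j$ for $0\le j\le m$, and $p_j,p'_j,u_j,u'_j$ for $j\in\underline m$. Set $X=1$ at the $s_j$ and $X=0$ elsewhere. The links $s_jh_j$, $h_jh'_j$, $p_jp'_j$, $h'_0u_j$, $h'_0u'_j$ and $h'_ju_j$ are always active. So is a path through all the $h_j$ and $p_j$, which ensures connectivity.

Given $\alpha,\beta\in\{0,1\}^{m\times m}$, activate $s_jp_a$ when $\alpha_{aj}=1$. Activate $p'_au_j$ and $p'_au'_j$ when $\beta_{aj}=1$. Give each active link weight $1/N$. Counting paths of length three shows that $N^6\tilde X_{u_j}$ and $N^6\tilde X_{u'_j}$ are integers between $1$ and $1+m(m+1)^2<N^3/2$, with difference $1+2\sum_a\alpha_{aj}\beta_{aj}$.

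Rounding the outputs recovers all $2m$ integers with probability at least $1-2m/N>2/3$, and so decides whether $\alpha$ and $\beta$ are disjoint. Two parties holding $\alpha$ and $\beta$ can simulate the protocol by exchanging the traffic on the $2m+1$ links $h_jh'_j$ and $p_jp'_j$. Deciding disjointness of subsets of an $m^2$-element set with error at most $1/3$ takes $\Omega(m^2)$ bits [14]. ∎

## IV. A Stochastic Method with Nearly Optimal Load

### A. The Quantized Method

To compare Theorem 1 with the stochastic method, the real messages of that method must be converted into bits. We use unbiased rounding and exploit nonnegativity, as in [11]. We also correlate two independently rounded copies of the same samples, a device known from quantized learning and covariance estimation [15], [16]. The rounding noise then only has to be comparable to the signal, so the word length does not grow with $1/\epsilon$ or $N$.

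Set
$$\eta=\frac1{20\sqrt\gamma},\qquad\sigma_0=\frac{\epsilon\sigma}4,\qquad\kappa=\Big\lceil\frac{1000}{\epsilon^2}\Big(n+\ln\frac8\delta\Big)+8\ln\big(N(\gamma+1)\big)\Big\rceil .$$
For $Z\in\mathbb R^{n\times\kappa}$, let $V=ZZ^T/\kappa$ and define a random quantizer $\mathcal Q$. If $V\not\le18I$, put $\mathcal Q(Z)=0$. Otherwise, round the entries of $V$ to the nearest multiples of $\sigma_0/(2nN)$ and add $\sigma_0I/(2N)$. This gives a symmetric matrix $H$ with
$$V<H\le V+\sigma_0I/N.\tag{5}$$
Round each entry of $\eta^{-1}H^{-1/2}Z$ up or down to an integer, independently and without bias, to obtain $U$. The message is $(H,U)$, and it represents $\mathcal Q(Z)=\eta H^{1/2}U$.

**Algorithm 1: Quantized stochastic method**

1. *Initialization.* Node $j$ draws a standard Gaussian matrix $\Theta_j\in\mathbb R^{n\times\kappa}$ and sets $Z_j^{(0)}=Z_j'^{(0)}=(X_j+\sigma_0I)^{1/2}\Theta_j$.
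2. *Fusion.* For $t=0,\dots,\gamma-1$, each node quantizes each copy once, using fresh randomness, and broadcasts the results. It then sets
$$Z_i^{(t+1)}=\sum_jl_{ij}\mathcal Q(Z_j^{(t)}),\qquad Z_i'^{(t+1)}=\sum_jl_{ij}\mathcal Q(Z_j'^{(t)}).$$
3. *Covariance.* Node $i$ outputs the symmetric part $\hat X_i$ of $Z_i^{(\gamma)}(Z_i'^{(\gamma)})^T/\kappa$.

The algorithm uses the size $N$ but no other knowledge of the layout.

### B. Performance Analysis

Write $S_i^{(t)}=\sum_j(l_{ij}^{(t)})^2(X_j+\sigma_0I)$.

**Lemma 3.** Let $0<\epsilon,\delta<1$. For each node $i$, with probability at least $1-\delta$,
$$(1-\epsilon/2)S_i^{(\gamma)}\le\hat X_i\le(1+\epsilon/2)S_i^{(\gamma)}.$$

*Proof.* See Appendix C. ∎

**Theorem 5.** For every layout, $\gamma\ge1$ and $0<\epsilon,\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-accurate with load
$$O\Big(\gamma\log(2\gamma)\,\frac{n\,(n+\log(1/\delta))}{\epsilon^2}+\gamma^3n^2\log\frac{nN}\epsilon\Big).$$

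*Proof.* If $\tilde X_i\ge\sigma I$, then $\tilde X_i\le S_i^{(\gamma)}\le(1+\epsilon/4)\tilde X_i$. Accuracy follows from Lemma 3 and $(1+\epsilon/2)(1+\epsilon/4)\le1+\epsilon$.

By (5), $\|H^{-1/2}Z\|_F^2\le n\kappa$. Hence the absolute values of the entries of $U$ sum to at most $L=\lfloor n\kappa(1+1/\eta)\rfloor$. The number of such integer matrices is at most
$$2^{n\kappa}\binom{L+n\kappa}{n\kappa}\le\big(2e(2+1/\eta)\big)^{n\kappa}.$$
Thus $U$ has a fixed-length code of $O(n\kappa\log2\gamma)$ bits. The matrix $H$ takes $O(n^2\log(nN/\sigma_0))$ bits. Each link carries $4\gamma$ messages, and substituting $\kappa$ and $\sigma_0$ gives the bound. ∎

Theorems 1 and 5 combine as follows.

**Corollary 1.** Assume the hypotheses of Theorem 1, together with $\delta\le2^{-n}$ and $\gamma^2n\log(nN/\epsilon)\le\epsilon^{-2}\log(1/\delta)$. The least load $B^*$ that allows $(\epsilon,\delta)$-accuracy on every $N$-node layout satisfies
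$$c\ \le\ \frac{B^*}{\gamma n\,\epsilon^{-2}\log(1/\delta)}\ \le\ c_0\log\gamma .$$

For fixed $n,\gamma,\delta$ and small $\epsilon$, this covers network sizes from order $\epsilon^{-6}$ to exponential in $\epsilon^{-2}$.

## V. Topologies on Which Sampling Can Be Avoided

### A. An Exact Method

Fix a linear order of the nodes. Let $\mathcal B_u$ be the set of nodes joined to $u$ by a layout path of at most $\gamma$ links on which $u$ is the smallest node. Let $W$ be the largest number of sets $\mathcal B_u$ that contain a common node. The minimum of $W$ over all orders is the *weak colouring number* $\operatorname{wcol}_\gamma$ of Kierstead and Yang [17]. Classifying walks by their smallest node is a standard use of such orders. We apply it to the closed walks that make up the QWS.

Let $\mathcal L_u$ be $\mathcal L$ with the rows and columns outside $\mathcal B_u$ set to zero. Let $\mathcal M_u$ be $\mathcal L_u$ with row and column $u$ also set to zero. Define
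$$f_u^{(0)}=g_u^{(0)}=e_u,\qquad f_u^{(t)}=\mathcal L_uf_u^{(t-1)},\qquad g_u^{(t)}=(I-e_ue_u^T)\mathcal L_ug_u^{(t-1)}.\tag{6}$$

**Lemma 4.** In every instance,
$$\tilde X_i=\sum_{u:\,i\in\mathcal B_u}\ \sum_{t=0}^\gamma[f_u^{(\gamma-t)}]_i\sum_j[\mathcal L_u^\gamma+\mathcal M_u^\gamma]_{ij}\,[g_u^{(t)}]_jX_j.\tag{7}$$

*Proof.* See Appendix D. ∎

**Algorithm 2: Ordered exact method**

1. *Coefficients.* Run (6) for $\gamma$ steps, for all $u$ in parallel.
2. *Fusion.* For each $u$ and $0\le t\le\gamma$, fuse the matrices $[g_u^{(t)}]_jX_j$ for $\gamma$ steps with weights $\mathcal L_u$, and in parallel with weights $\mathcal M_u$.
3. *Covariance.* Evaluate (7) locally.

**Theorem 6.** Algorithm 2 computes every $\tilde X_i$ exactly in $2\gamma$ rounds. Each node broadcasts at most $W(\gamma+1)n(n+1)$ real scalars per round. For $0<\epsilon<1$, a rounded version is $(\epsilon,0)$-accurate with load $O(W\gamma^4n^2\log(nN/\epsilon))$.

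*Proof.* Exactness is Lemma 4. A node takes part in the recursions of at most $W$ nodes $u$. For each of them, it sends two scalars per round in Step 1 and $2(\gamma+1)$ symmetric matrices per round in Step 2.

All recursions have nonnegative coefficients with row sums at most one, so all transmitted entries lie in $[-1,1]$. Round them towards zero to multiples of $2^{-b}$. The entrywise errors are at most $\gamma2^{-b}$ after Step 1 and $2\gamma2^{-b}$ after Step 2. Formula (7) has at most $2W(\gamma+1)$ products, so its spectral error is at most $6nW\gamma(\gamma+1)2^{-b}$. This is below $\epsilon\sigma$ for some $b=O(\gamma^2\log(nN/\epsilon))$. ∎

**Remark 4.** Planar graphs satisfy $\operatorname{wcol}_\gamma\le\binom{\gamma+2}2(2\gamma+1)$ [18, Theorem 1.6]. On a planar layout, messages of $O(\gamma^4n^2)$ scalars therefore give the exact covariance, whatever the size and the degrees. The order depends only on the layout, so it remains valid when weights change or links fail. If only the $X_j$ vary with time, Step 1 is run once and Step 2 runs alongside the measurement fusion. Since always $W\le N$, Theorem 6 also shows that Theorem 4 is tight up to a factor $\log N$.

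### B. A Dichotomy

A class of graphs closed under taking subgraphs is *somewhere dense* if, for some $\ell\ge1$, it contains every graph obtained from a complete graph by replacing each edge with a path of $\ell$ links. Otherwise it is *nowhere dense*. By Ramsey's theorem, this agrees with the usual definition, which allows paths of at most $\ell$ links. Nešetřil and Ossona de Mendez [19] prove that in a nowhere dense class, for each $\gamma$ and $\beta>0$, the $N$-node graphs have $\operatorname{wcol}_\gamma=O(N^\beta)$. The constant depends on the class, $\gamma$ and $\beta$.

**Theorem 7.** Let $\mathcal C$ be a class of layouts closed under taking subgraphs.

1) Suppose $\mathcal C$ is nowhere dense, and fix $\gamma$ and $\beta>0$. On each $N$-node layout in $\mathcal C$, the QWS can be computed exactly in $2\gamma$ rounds with messages of $O(n^2N^\beta)$ scalars. For $0<\epsilon<1$, there is also an $(\epsilon,0)$-accurate protocol of load $O(n^2N^\beta\log(nN/\epsilon))$. The constants depend on $\mathcal C,\gamma,\beta$.

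2) Suppose $\mathcal C$ is somewhere dense. There is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$, $0<\epsilon\le1/5$ and $0<\delta\le1/8$, the class contains a layout with $O(\gamma^2n\epsilon^{-4}\delta^{-2})$ nodes on which every $(\epsilon,\delta)$-accurate protocol has load $\Omega(\gamma n\epsilon^{-2}\log(1/\delta))$.

*Proof.* 1) Combine Theorem 6 with the result of [19].

2) Take $\ell$ from the definition, $\gamma_0=6\ell$ and $D=\gamma-3\ell+1\ge\gamma/2$. Use the layout of Section III.A without padding, with $\rho,q$ as in Theorem 1. Its pendant paths start at the original nodes of step 1). Prolonging them to multiples of $\ell$ yields a simple graph with every edge replaced by a path of $\ell$ links. The layout therefore belongs to $\mathcal C$, and (3) gives the bound. ∎

## VI. Conclusion

For large worst-case networks and $\delta\le2^{-n}$, we have determined the cost of approximating the fused measurement covariance up to a factor $\log\gamma$, in the range of Corollary 1. In that range the stochastic method of [4], suitably quantized, leaves only this factor to be gained. Among subgraph-closed classes, the obstruction disappears for every $\gamma$ exactly when the class is nowhere dense.

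Three gaps remain. The first is the factor $\log\gamma$. The second arises at constant $\delta$, where the bounds differ by a further factor of up to $n$. The third is the range of accuracies between Theorems 1 and 4. The lower bounds also concern the fused measurement of [4], and do not restrict filters that fuse data in another way.

## Appendix

### A. Proof of Lemma 1

Give the nodes $s_{trj}$ height $0$, the nodes $h_j,p_a$ height $\ell$, the nodes $h'_j,p'_a$ height $2\ell$, and the nodes $u_{aj}$ height $3\ell$. Extend this along the paths so that each link changes the height by one, sensor $(t',r,j')$ has height $-t'$, and observer $(t,a,j)$ has height $\gamma-t$. Padding creates only dead ends.

A sensor with $t'>t$ is more than $\gamma$ links from the observer and contributes nothing. For $t'=t$, a $\gamma$-step walk must climb at every step. There are at most two such walks. One passes through $h_j$ and exists when $j'=j$. The other passes through $p_a$, uses two links at that node, and exists when $\chi_{traj'}=1$. The fusion weight of the sensor is thus
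$$\Delta^{-\gamma}\big(\mathbf 1\{j'=j\}+\theta\chi_{traj'}\big).\tag{8}$$
Exactly $d=\theta^{-2}$ indices $j'$ have $\chi_{traj'}=1$. The squares of (8) therefore sum to $2\Delta^{-2\gamma}(1+\theta\chi_{traj})$.

Sensors with $t'<t$ add at most $\lambda_{t-1}$ to each diagonal entry, because the squared weights in a row sum to at most one. Hence $\zeta_{ir}\le\Delta^{-\gamma}/2\le\theta/4$. Also $\mu_t\ge\Delta^{-3\gamma D}\ge\sigma$. If $D=1$, there are no such sensors, $\lambda_0=1$, and (8) sums to $\Delta^{-\gamma}(1+\rho^2)$. ∎

### B. Proof of Lemma 2

Cut the first link of each path from $h_j$ to $h'_j$ and from $p_a$ to $p'_a$. These $2m$ links separate the observers from all nodes whose data depend on $\xi$. Let $\Pi$ be the traffic on these links, and let $\omega$ be all the randomness of the protocol. The observers' outputs are functions of $(\Pi,\omega)$, and $\omega$ is independent of $\xi$.

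There are $Dnmd$ independent symbols. Apply Fano's inequality to each, and use concavity of the binary entropy $h_2$, to obtain
$$2mB\ge I(\xi;\Pi\mid\omega)\ge Dnmd\,\big[\log_2q-h_2(\tfrac14)-\tfrac14\log_2(q-1)\big].$$
Here $h_2(1/4)<0.812$. For $q=2$, the bracket exceeds $1/6$. For $q\ge3$, it exceeds $\frac34\log_2q-0.812\ge\frac16\log_2q$. ∎

### C. Proof of Lemma 3

We use two standard facts.

- The singular values of an $n\times\kappa$ standard Gaussian matrix, with $n\le\kappa$, lie within $\sqrt n+x$ of $\sqrt\kappa$, except with probability at most $2e^{-x^2/2}$ [20].
- The unit spheres of $\mathbb R^n$ and $\mathbb R^p$ have nets of sizes at most $9^n$ and $9^p$ over which $\max a^TMb\ge\|M\|/2$ for every $M\in\mathbb R^{n\times p}$ [21, Section 4.4].

Since $\mathcal L$ is stochastic, $\sigma_0I/N\le S_i^{(t)}\le2I$. Since its entries are nonnegative, $\sum_j(l_{ij}^{(t-s)}l_{jh}^{(s)})^2\le(l_{ih}^{(t)})^2$. It follows that
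$$\sum_j\big(l_{ij}^{(t-s)}\big)^2S_j^{(s)}\le S_i^{(t)},\qquad0\le s\le t.\tag{9}$$

*1) An auxiliary recursion.* Modify each copy as follows. At step $s$, node $j$ quantizes only if its matrix $V$ satisfies $V\le9S_j^{(s)}$, and otherwise passes on $Z_j^{(s)}$ unchanged. Whenever it quantizes, $V\le18I$, and (5) gives $H\le10S_j^{(s)}$. In this recursion $Z_i^{(t)}=G_i^{(t)}+F_i^{(t)}$, where
$$G_i^{(t)}=\sum_jl_{ij}^{(t)}Z_j^{(0)},\qquad F_i^{(t)}=\eta\sum_{s<t}\sum_jl_{ij}^{(t-s)}\big(H_j^{(s)}\big)^{1/2}E_j^{(s)}.$$
Here $E_j^{(s)}$ holds the rounding errors, and unquantized terms are omitted. Likewise $Z_i'^{(t)}=G_i^{(t)}+F_i'^{(t)}$. A bar will denote left multiplication by $(S_i^{(t)})^{-1/2}$. Each $\bar G_i^{(t)}$ is a standard Gaussian matrix.

*2) The rounding noise.* Let $\mathcal F$ be generated by the $\Theta_j$ and the random numbers of the other copy. Given $\mathcal F$ and the earlier steps, the errors made at step $s$ are independent and centered, and each lies in an interval of length one. Apply Hoeffding's lemma for $s=t-1,\dots,0$ in turn, and use (9). For $\mathcal F$-measurable vectors $a,b$, this gives
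$$\mathbb E\big[e^{a^T\bar F_i^{(t)}b}\mid\mathcal F\big]\le\exp\Big(\frac{10\gamma\eta^2}8\|a\|^2\|b\|^2\Big)=\exp\Big(\frac{\|a\|^2\|b\|^2}{320}\Big).$$
For vectors of norm at most one, $a^T\bar F_i^{(t)}b$ therefore exceeds $x/2$ with probability at most $e^{-20x^2}$. By the net bound, every $\mathcal F$-measurable $M\in\mathbb R^{\kappa\times p}$ satisfies
$$\mathbb P\big(\|\bar F_i^{(t)}M\|>x\|M\|\big)\le9^{n+p}e^{-20x^2}.\tag{10}$$
The same holds with the two copies exchanged.

*3) Agreement with Algorithm 1.* Let $\mathcal A$ be the event that, for all nodes and all $0\le t\le\gamma$,
$$\|\bar G_i^{(t)}\|\le2\sqrt\kappa,\qquad\|\bar F_i^{(t)}\|\le\sqrt\kappa,\qquad\|\bar F_i'^{(t)}\|\le\sqrt\kappa.$$
Use the Gaussian bound with $x=\sqrt\kappa/2$, and (10) with $M=I_\kappa$ and $x=\sqrt\kappa$. Since $\kappa\ge4n$,
$$\mathbb P(\mathcal A^c)\le4N(\gamma+1)e^{-\kappa/8}\le\delta/2.$$
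On $\mathcal A$, we have $V\le9S_j^{(s)}$ throughout both copies. The auxiliary recursion then coincides with Algorithm 1 run on the same random numbers.

*4) The output.* Fix $i$ and $t=\gamma$, and drop these indices. We have
$$\frac{\bar Z\bar Z'^T}\kappa-I=\Big(\frac{\bar G\bar G^T}\kappa-I\Big)+\frac{\bar F\bar G^T}\kappa+\frac{\bar Z\bar F'^T}\kappa .$$
Take $x^2=2(n+\ln(8/\delta))$, so that $\kappa\ge500x^2/\epsilon^2$. Except with probability $\delta/4$, the singular values of $\bar G/\sqrt\kappa$ lie within $2x/\sqrt\kappa\le1$ of one. The first term then has norm at most $6x/\sqrt\kappa$.

Apply (10) to $\bar F$ with $M=\bar G^T$, and to $\bar F'$ with $M=\bar Z^T$. Each application fails with probability at most $81^ne^{-20x^2}\le\delta/8$. When both succeed and $\mathcal A$ holds, the other two terms have norms at most $2x/\sqrt\kappa$ and $3x/\sqrt\kappa$.

With probability at least $1-\delta$, the total is thus at most $11x/\sqrt\kappa\le\epsilon/2$. Taking the symmetric part does not increase the norm. ∎

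### D. Proof of Lemma 4

The number $(l_{ij}^{(\gamma)})^2$ is the total weight of ordered pairs of $\gamma$-step walks from $j$ to $i$. Such a pair forms a closed walk of $2\gamma$ steps. If $u$ is its smallest node, every node on it is within $\gamma$ steps of $u$ along the walk, and so belongs to $\mathcal B_u$. Conversely, a pair that stays in $\mathcal B_u$ and visits $u$ has smallest node $u$. Hence
$$\big(l_{ij}^{(\gamma)}\big)^2=\sum_u\Big([\mathcal L_u^\gamma]_{ij}^2-[\mathcal M_u^\gamma]_{ij}^2\Big).$$
By symmetry of $\mathcal L$, the entry $[g_u^{(t)}]_j$ is the weight of the walks in $\mathcal B_u$ that start at $j$ and first reach $u$ at step $t$. Splitting a walk at its first visit to $u$ gives
$$[\mathcal L_u^\gamma-\mathcal M_u^\gamma]_{ij}=\sum_{t=0}^\gamma[f_u^{(\gamma-t)}]_i[g_u^{(t)}]_j .$$
Factor each difference of squares, multiply by $X_j$, and sum over $j$ to obtain (7). ∎
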